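\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Lower tail and lower envelope of the determinant]
{The lower tail and the lower envelope of the determinant of
real sub-Gaussian Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

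\begin{abstract}
Let $M_n$ be the $n\times n$ corner of an infinite real symmetric Wigner
matrix with sub-Gaussian, possibly discrete, entries, and let
$D_n=(e/n)^{n/2}\det M_n$. We show that $\P(|D_n|\le y)\sim c\,y\sqrt n$ for
$n^{-K}\le y\le n^{-1-\delta}$, with any fixed $K,\delta>0$ and an explicit
constant $c$. The log-determinant satisfies a moderate deviations principle
and, at speed $\log n$, a large deviations principle whose rate function turns
from quadratic to linear. Almost surely the limit points of $\log|D_n|/\log n$
fill the interval $[-3/2,\sqrt2]$, and for non-increasing $\psi_n$ the
inequality $|D_n|\le\psi_n/\sqrt n$ holds infinitely often if and only if
$\sum\psi_n=\infty$. No matching of third or fourth moments is assumed.
\end{abstract}

\maketitle

\section{Introduction}

The typical size of a random determinant is by now well understood. For
matrices with independent entries the log-determinant is asymptotically normal
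\cite{NV}, optimal Berry--Esseen bounds are available \cite{LSSX}, and so are
sharp asymptotics of positive moments \cite{CL}. This paper is about atypical
values in the symmetric case.

Let $(\xi_{ij})_{i,j\ge1}$ be a real symmetric array, independent on and above
the diagonal. The entries above the diagonal are copies of a variable $\xi$
with mean $0$ and variance $1$. The diagonal entries are identically
distributed with mean $0$ and variance $\sigma^2\ge0$. \emph{Throughout, both
laws are fixed and sub-Gaussian.} They need not have densities, so random signs
are included. Put
$$
M_n=(\xi_{ij})_{i,j\le n},\qquad D_n=(e/n)^{n/2}\det M_n .
$$
For the Gaussian orthogonal ensemble (GOE), Delannay and Le Ca\"er \cite{DL}
computed the Mellin transform of $|D_n|$. The central limit theorem
\begin{equation}\label{clt}
\frac{\log|D_n|}{\sqrt{\log n}}\to N(0,1)
\end{equation}
was proved by Tao and Vu \cite{TV} for matrices sharing four moments with the
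GOE, and by Bourgade and Mody \cite{BM} without this condition. D\"oring and
Eichelsbacher \cite{DE} used the Mellin transform to bound all cumulants in the
Gaussian case. Under four moment matching they deduced a moderate deviations
principle for deviations of size $a_n$ in \eqref{clt}, where
$1\ll a_n\ll\sqrt{\log n}$. See \cite{DHR} for finer results on exactly
solvable ensembles, and \cite{BLZ} for the maximum of the characteristic
polynomial of a Wigner matrix.

The range in \cite{DE} ends where the probabilities become powers of $n$. There
the additive error $n^{-c}$ of the Four Moment Theorem is too large. But these
are the probabilities that govern the almost sure behaviour of $(D_n)$, that
is, the analogue of the law of the iterated logarithm for \eqref{clt}. For the
largest eigenvalue of $M_n$ such an analogue is known \cite{PZ,BCEHK}. For
determinants of minors, the results we know of concern convergence in
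distribution to log-correlated fields, see \cite{Bo} for Wigner matrices and
\cite{CEK} for non-Hermitian ones. On the side of small values, much is known
about the least singular value of $M_n$ \cite{Ve,CJMS}. This does not settle
the question, because the likeliest way to make the determinant very small also
displaces the rest of the spectrum.

Our aim is to determine the lower tail of $|D_n|$ and, from it, the almost sure
behaviour. In Theorem \ref{tails} we prove that for fixed $K,\delta>0$,
uniformly in $n^{-K}\le y\le n^{-1-\delta}$,
\begin{equation}\label{smallball}
\P(|D_n|\le y)=(1+o(1))\;y\,\sqrt{\frac n{2\pi}}\;
\exp\Bigl(\frac{\E\xi^4-1-\sigma^2}{2}\Bigr).
\end{equation}
The same theorem gives the moderate deviations principle of \cite{DE} for our
class of matrices, without moment matching. It also shows that
$\log|D_n|/\log n$ satisfies a large deviations principle with speed $\log n$
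and rate function
\begin{equation}\label{rate}
I(x)=\begin{cases}x^2/2,&x\ge-1,\\ -x-1/2,&x\le-1.\end{cases}
\end{equation}
Thus the range of $a_n$ in \cite{DE} and the exponent $-1$ in the range of
\eqref{smallball} are both optimal. In Theorem \ref{as} we prove that almost
surely
$$
\liminf_{n\to\infty}\frac{\log|D_n|}{\log n}=-\frac32,\qquad
\limsup_{n\to\infty}\frac{\log|D_n|}{\log n}=\sqrt2 ,
$$
and we determine the lower envelope exactly. For non-increasing $\psi_n>0$,
\begin{equation}\label{test}
\P\bigl(|\det M_n|\le\psi_n\,n^{-3/4}\sqrt{n!}\ \text{ infinitely often}\bigr)
=\begin{cases}0,&\sum\psi_n<\infty,\\1,&\sum\psi_n=\infty.\end{cases}
\end{equation}
To our knowledge the almost sure statements are new even for the GOE.

The proofs rest on a factorization $|D_n|=e^{Y}Z$. Here $Y$ is a regularized
log-determinant of $M_{n-m}$, with $m$ of order $(\log n)^{6/5}$. In Section 2
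we compute its exponential moments. In Sections 3 and 4 we show that, given
$M_{n-m}$, the probability that $Z\le y$ is asymptotic to $y\sqrt{2m/\pi}$ for
polynomially small $y$. This fails only with probability smaller than any given
power of $n$, so it survives the exponential tilting of $Y$. Section 5 treats
the whole sequence $(D_n)$.

Several ideas are borrowed. Following a resolvent along characteristics is
standard in continuous time, see for instance \cite{SW}; here the time is the
dimension. Lemma \ref{arith} adapts Vershynin's argument with the regularized
least common denominator \cite{Ve} to several vectors. The decoupling in Lemma
\ref{onerow} goes back to G\"otze \cite{Go} and is used similarly in
\cite{CJMS}. Proving first that a small ball probability is linear in the
radius, and then finding the slope by a Lindeberg exchange at a larger radius,
is the strategy of Sah, Sahasrabudhe and Sawhney \cite{SSS} for the least
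singular value of i.i.d.\ matrices. Lemma \ref{chaos} is the truncated second
moment argument for multiplicative chaos, as in \cite{Be}.

\section{The regularized determinant}

Constants $c,C>0$ depend only on the two entry laws and on parameters declared
fixed, and $n$ is large. We write $\kappa=\E\xi^4-3$, $\F_k=\sigma(M_k)$ and
$$
\ell=\log n,\qquad \phi=\exp\bigl((\log\ell)^3\bigr),\qquad
m=m_n=\bigl\lceil\lfloor\log_2n\rfloor^{6/5}\bigr\rceil .
$$
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement
has probability $O(n^{-K})$ for every $K$. By Markov's inequality its
conditional probability given $\F_k$ is then w.o.p.\ at least $1-n^{-K}$.

For $k\le n$ let $\mu_1,\dots,\mu_k$ be the eigenvalues of $\sqrt n\,M_k$,
ordered so that $\nu_i=\nu_i(M_k)=|\mu_i|$ increases, and let $u_i$ be
orthonormal eigenvectors. For $h>0$ put
$$
R_k(h)=(h+\ii\sqrt nM_k)^{-1},\quad g_k(h)=\tr R_k(h),\quad
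F_k(h)=\sum_{i\le k}\log\frac{(\nu_i^2+h^2)^{1/2}}n .
$$
The function $h\Re g_k(h)$ increases, $\Re g_k(h)/h$ decreases, and
$$
F_k'=\Re g_k,\quad \|R_k\|\le\frac1h,\quad \tr R_kR_k^*=\frac{\Re g_k}h,\quad
g_k'=-\tr R_k^2,\quad |g_k''|\le\frac{2\Re g_k}{h^2}.
$$
The counterpart of $g_k$ for the semicircle law is the root
$\gamma=\gamma_k(h)\in[0,1]$ of $\gamma(\gamma+h/n)=k/n$. It satisfies
$|\gamma_k'|\le1/n$, $\gamma_k(n-k)=k/n$ and $\gamma_k'(n-k)=-k/(n(n+k))$. A
difference quotient with step $h\sqrt\eps$ shows that
\begin{equation}\label{deriv}
|g_k-\gamma_k|\le\eps\le1\text{ on }[h,2h]\quad\Longrightarrow\quad
|g_k'(h)-\gamma_k'(h)|\le C\sqrt\eps/h .
\end{equation}

We use four known results, stated in our scaling.

\smallskip
\noindent(A) \emph{Local semicircle law and rigidity}
\cite[Theorems 2.1 and 2.2]{EYY}. With probability at least $1-e^{-\ell^2}$,
\begin{align}
|g_k(h)-\gamma_k(h)|&\le\phi/h &&(n^{1/4}\le k\le n,\ h\ge1),\label{rigid}\\
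\max_{a,b}|R_k(h)_{ab}|&\le C(1+\phi/h)/n &&(n/2\le k\le n,\ h>0),\label{entries}
\end{align}
and $nR_k(n-k-1)_{aa}=1+o(1)$ uniformly in $a$ and in $k/n$ in compact subsets
of $(0,1)$. Here \eqref{rigid} is the bound of \cite{EYY} on the counting
function, integrated by parts. The bound \eqref{entries} extends to small $h$
because $h\max|R_k(h)_{ab}|$ increases. The last statement extends to
imaginary parts larger than those in \cite{EYY} by Vitali's theorem.

\noindent(B) \emph{Eigenstate thermalization} \cite[Theorem 2.2]{CES}. If
$n/2\le k\le n$ and $A$ is deterministic with $\|A\|\le1$, then w.o.p.\
$\max_{i,j}|\langle u_i,Au_j\rangle-\delta_{ij}k^{-1}\tr A|\le n^{-2/5}$.

\noindent(C) \emph{Invertibility} \cite[Theorem 1.2]{Ve}. For $n/2\le k\le n$
and $\eps\ge0$, $\P(\nu_1(M_k)\le\eps)\le C\eps^{1/9}+Ce^{-n^c}$.

\noindent(D) \emph{Hanson--Wright inequality} \cite{RV}. If $x$ has independent
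centred sub-Gaussian coordinates, then $\P(|x^TAx-\E x^TAx|\ge y)\le
C\exp(-c\min(y^2/\|A\|_{HS}^2,y/\|A\|))$.
\smallskip

We also need \emph{hybrid} matrices. In these, some entries in the last $m$
rows and columns of $M_n$ are replaced by independent GOE entries, $N(0,1)$ off
the diagonal and $N(0,2)$ on it. Statement (A) remains true for them. Indeed,
\cite{EYY} does not require identical distributions. Changing $m$ diagonal
entries by at most $\ell^2$ changes, for $h\ge1$, the entries of $R_k(h)$ by
$o(1/n)$ and the trace by $o(1/h)$. This follows from a resolvent expansion,
\eqref{entries}, and $|(R_k^2)_{ab}|\le\max_a|(R_k)_{aa}|/h$.

Let $x\in\R^k$ and $a\in\R$ be the column and the diagonal entry added to $M_k$
to form $M_{k+1}$. Write $j=n-k-1$, $R=R_k(j)$ and
\begin{gather*}
\zeta=\frac jn+g_k(j)-1,\qquad w=x^TRx-\tr R+\frac{\ii a}{\sqrt n},\qquad
S=1+\zeta+w,\\
b=\frac1n-\tr R^2,\qquad v=\tr R^2-x^TR^2x .
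\end{gather*}
Schur's formula gives
\begin{equation}\label{schur}
F_{k+1}(j)-F_k(j)=\log|S|,\quad g_{k+1}(j)-g_k(j)=\frac{b+v}S,\quad
R_{k+1}(j)_{k+1,k+1}=\frac1{nS}.
\end{equation}
Since $\Re S=j(1/n+|Rx|^2)$, we have $|b+v|\le|S|/j$. In the same way
$|b|\le|1+\zeta|/j$.

Let $\eps_t(h)=t/h+h^{-2/3}$. Denote by $\cL_k(t)$ the event that
$|g_k(h)-\gamma_k(h)|\le\eps_t(h)$ and the inequality in \eqref{entries} hold
for all $h\ge t\ell^{1/20}$. If $k<n/2$, we require this only for $h\ge n/4$.

\begin{lemma}[Local law on sub-logarithmic scales]\label{locallaw}
For $\ell^{1/10}\le t\le\ell^{7/10}$ and $k\le n$ we have
$\P(\cL_k(t)^c)\le\exp(-t^2\ell^{-1/20})$. The same holds for hybrid matrices.
\end{lemma}

\begin{proof}
By (A) and the trivial bounds $|g_k|,\gamma_k\le k/h$, only $k\ge n/2$ and
$h\le\phi^3$ need an argument. We first follow
$U_k=(n-k)(g_k(n-k)-k/n)$ from $k_0=n-\lceil\phi^8\rceil$ on, as long as
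$n-k\ge t\ell^{1/20}/2$.

Suppose $|\zeta|\le1/4$, and put $\beta=b/(1+\zeta)$. By Taylor's formula,
$\zeta=U_k/(j+1)-b+O(j^{-2})$. By \eqref{schur},
$U_{k+1}/j=\zeta+\beta+(v-\beta w)/S$. Since $\beta-b=-\beta\zeta$ and
$|\beta|\le1/j$, we obtain
$$
U_{k+1}=\alpha U_k+\rho+O(1/j),\qquad
\alpha=\frac{j(1-\beta)}{j+1},\qquad \rho=\frac{j(v-\beta w)}S .
$$
Here $\alpha$ is $\F_k$-measurable, $|\alpha|\le1$, and
$|\rho|=j|(b+v)/S-\beta|\le2$. Both $R$ and $jR^2$ have norm at most $1/j$ and
squared Hilbert--Schmidt norm at most $C/j$. So (D) gives
$\P(|\rho|\ge y\,|\,\F_k)\le Ce^{-cjy^2}$ for $y\le2$, hence for all $y$.
Moreover $\E(\rho\,|\,\F_k)=-\E(\rho w\,|\,\F_k)/(1+\zeta)=O(1/j)$.

For $\lambda\ge1$ let
$V(z)=\frac1{2\pi}\int_0^{2\pi}\exp(\lambda\Re(e^{\ii\theta}z))\,d\theta$. This
function is radial, and $V(z)\ge\max(1,e^{\lambda|z|/2}/3)$. The bounds on
$\rho$ and Jensen's inequality give
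\begin{equation}\label{super}
\E(V(U_{k+1})\,|\,\F_k)\le e^{C\lambda^2/j}V(\alpha U_k)
\le e^{C\lambda^2/j}V(U_k)^{|\alpha|}.
\end{equation}
Call an index $k$ admissible if $n-k>\phi^4$ and $M_k$ satisfies
\eqref{rigid}, or if $n-k\le\phi^4$ and $|U_k|\le t/4$. In both cases
$|\zeta|\le1/4$. In the first case \eqref{deriv} gives $|\beta|\le1/(4j)$, so
$|\alpha|\le1-1/(2j)$. Let $E_k$ be the event that $|U_{k_0}|\le\phi$ and all
indices in $[k_0,k)$ are admissible, and let $L_k=\log\E(V(U_k);E_k)$.

Then $L_{k_0}\le\lambda\phi$. While $n-k>\phi^4$, \eqref{super} and Jensen's
inequality give $L_{k+1}\le(1-\frac1{2j})L_k+C\lambda^2/j$. Hence
$L_k\le C\lambda^2$ at the end of this stage. Afterwards
$L_{k+1}\le L_k+C\lambda^2/j$, so $L_k\le C\lambda^2\log\phi$. Choose
$\lambda=ct/\log\phi$ and sum over the first inadmissible index. The
probability that such an index exists is at most
$C\phi^4\exp(-ct^2/\log\phi)+e^{-\ell^2}$.

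Now fix $k\ge n/2$. Apply this with $n$ replaced by each integer $n'$ such that
$t\ell^{1/20}/2\le n'-k\le2\phi^3$; only the rows up to $k$ are involved. In
the scaling by $n$, the conclusion reads $|g_k(h')-\gamma_k(h')|\le t/(4h')$ at
$h'=(n'-k)\sqrt{n/n'}$. These points have spacing at most $2$, and
$|g_k'|\le C/h$ between them. A union bound over $n'$ finishes the proof, since
$\log\phi=\ell^{o(1)}$.
\end{proof}

If $n-m\le k\le n$, then on $\cL_k(t)$
\begin{equation}\label{nu}
\nu_i\ge i/4\quad(i\ge4t\ell^{1/20}),\qquad
\nu_i\le Ci\quad(4t\ell^{1/20}\le i\le\sqrt n).
\end{equation}
The first bound follows from $\#\{i:\nu_i\le h\}\le2h\Re g_k(h)\le3h$. The
second follows from
$\frac12\le\Re g_k(4i)\le\frac14+\sum_{l>i}4i/\max(\nu_i,l/4)^2$.

We now define
$$
Y_{n,k}=F_k(n-k)+\frac{k^2}{2n},\qquad\text{so that}\quad
Y_{n,0}=0,\quad Y_{n,n}=\log|D_n|.
$$
Let $t$ be as in Lemma \ref{locallaw} and $r=r(t)=\lceil t\ell^{1/10}\rceil$.
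For $k<n-r$, \eqref{schur} and Taylor's formula give on $\cL_k(t)$
\begin{equation}\label{incr}
Y_{n,k+1}-Y_{n,k}=\log|S|-\Re\zeta-\tfrac12\Re b+O(j^{-2}),
\end{equation}
with an $\F_k$-measurable error. On $\cL_k(t)$ let $\Delta_k$ be this increment
with $|S|$ replaced by $\max(|S|,1/\phi)$, and let $\Delta_k=0$ otherwise. By
\eqref{schur} and \eqref{entries}, $\Delta_k$ is the true increment on
$\cL_k(t)\cap\cL_{k+1}(t)$. With the level $t_0=\ell^{11/20}$ we put
$$
Y^*_{n,k}=\sum_{i<k}\Delta_i\quad(k\le n-m),\qquad Y_n=Y^*_{n,n-m}.
$$
By Lemma \ref{locallaw}, $Y_n=Y_{n,n-m}$ w.o.p. We write $\P'$ and $\E'$ for
probability and expectation given $\F_{n-m}$, and
$\cL(t)=\bigcap_{k=n-m}^{n-r}\cL_k(t)$.

\begin{lemma}[Exponential moments]\label{expmom}
(1) Locally uniformly in $s\in\R$,
$$
\E e^{sY_n}=(1+o(1))\Bigl(\frac n{2m}\Bigr)^{s^2/2}
\exp\Bigl(\frac\kappa4s(s-1)+\frac s2(\sigma^2-2+\log2)\Bigr).
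$$
(2) Fix finitely many reals $s_a$. If $N$ is a power of two, $N\le n_a<2N$ and
$m_N\le j_a\le N$, then
$$
\log\E\exp\Bigl(\sum_as_aY^*_{n_a,n_a-j_a}\Bigr)
=\frac12\sum_{a,a'}s_as_{a'}\log\frac N{\max(j_a,j_{a'},|n_a-n_{a'}|)}+O(1).
$$
(3) For fixed $s$ and $\ell^{1/10}\le t\le\ell^{7/10}$ we have
$\E'(e^{s(Y_{n,n-r}-Y_{n,n-m})};\cL(t))\le e^{Cr}$, also for hybrid matrices.
\end{lemma}

\begin{proof}
Let $\E_k$ be the expectation given $\F_k$. On $\cL_k(t)$, (D) gives
$\E_k|w|^p\le C_pj^{-p/2}$, and $|w|>1/4$ has conditional probability at most
$Ce^{-cj}$. As $j\ge\ell^{1/5}$, this absorbs any power of $\phi$. Expanding
\eqref{incr} we get
\begin{equation}\label{cgf}
\Lambda_k:=\log\E_ke^{s\Delta_k}
=\frac{s^2}2\E_k(\Re w)^2-\frac s2\Re(\E_kw^2+b)
+O\bigl(\eps_t(j)^2+j^{-3/2}\bigr).
\end{equation}
Off $\cL_k(t)$ we have $\Lambda_k=0$. So always
$|\Lambda_k|\le C(1/j+t^2/j^2)$, which proves (3).

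For $t=t_0$, the sums over $j\ge m$ of $\eps_t(j)^2$, $j^{-3/2}$ and
$\eps_t(j)^{1/2}/j$ are $o(1)$. We have
$$
\E_k|w|^2=2\tr RR^*+\kappa\sum_i|R_{ii}|^2+\frac{\sigma^2}n,\qquad
\E_kw^2=2\tr R^2+\kappa\sum_iR_{ii}^2-\frac{\sigma^2}n .
$$
Use $\cL_k(t_0)$ and \eqref{deriv} for the traces, and (A) for the diagonal
entries. With $u=k/n$, the quantities $n\E_k|w|^2$, $n\E_kw^2$ and $nb$ may be
replaced in the sums over $k<n-m$ by
$$
\frac{2u}{1-u}+\kappa u+\sigma^2,\qquad
\frac{2u}{1+u}+\kappa u-\sigma^2,\qquad \frac1{1+u}.
$$
Hence w.o.p., up to $o(1)$,
$$
\sum_k\E_k(\Re w)^2=\log\frac n{2m}+\frac\kappa2,\qquad
\sum_k(\E_kw^2+b)=2-\log2+\frac\kappa2-\sigma^2 .
$$
The variable $\exp(sY_n-\sum_k\Lambda_k)$ has mean one. Since
$\sum_k|\Lambda_k|\le C\ell$ always and for every fixed $s$, both this variable
and $e^{sY_n}$ have second moment at most $n^C$. By the Cauchy--Schwarz
inequality the exceptional event is negligible, and (1) follows.

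For (2), apply the same expansion to the sum of those increments that are
present at step $k$. Mark by an index $a$ the quantities belonging to $n_a$,
and put $h_a=n_a-k-1$ and $\bar n=\sqrt{n_an_{a'}}$. The terms linear in $s_a$
have bounded sum, as above. The resolvent identity gives
$$
\tr R_aR_{a'}^*=\frac1{\bar n-k-1}-\frac1{\bar n}
+O\Bigl(\frac{|\zeta_a|+|\zeta_{a'}|}{h_a+h_{a'}}\Bigr).
$$
It also expresses $\tr R_aR_{a'}$, up to a bounded factor, as an average of
$g_k'$ between the two spectral parameters. By \eqref{deriv} this is
$O(1/N+\eps_{t_0}(h)^{1/2}/h)$ with $h=\min(h_a,h_{a'})$. Together with
\eqref{entries}, this shows that $\E_k(\Re w_a\Re w_{a'})$ equals
$1/(\bar n-k-1)$ up to terms with bounded sum. We sum over
$k<k_*=\min(n_a-j_a,n_{a'}-j_{a'})$ and note that
$\bar n-k_*\asymp\max(j_a,j_{a'},|n_a-n_{a'}|)$. The exceptional event is
removed as before.
\end{proof}

\section{The last rows of a Wigner matrix}

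In this section $K\ge10$ is a fixed integer and $n-m\le k<n$. For discrete
entries we must first rule out arithmetic structure. For $\tau\in\R$,
$v\in\R^k$ and $I\subset\{1,\dots,k\}$ let
$$
[\tau]^2=1-|\E e^{\ii\tau\xi}|^2,\qquad [v]_I^2=\sum_{i\in I}[v_i]^2 .
$$
We have $[\tau]^2=\frac12\E|1-e^{\ii\tau(\xi-\xi')}|^2$ for an independent copy
$\xi'$, so $[\,\cdot\,]_I$ obeys the triangle inequality. Also
$[\tau]\le|\tau|$, and $[\tau]\ge|\tau|/2$ for $|\tau|\le c_0$. The
characteristic function of $\sum_{i\in I}v_i\xi_i$ at $1$ is at most
$\exp(-[v]_I^2/2)$ in modulus.

Let $V\in\R^p$, $p\le4$, be a random vector whose characteristic function is
bounded by $e^{-c|\theta|^2}+e^{-n^{1/10}/2}$ for $|\theta|<L$. If $\Gamma$ is
a positive diagonal matrix with $\|\Gamma\|\le Ln^{-1/20}$, and $\sg$ is
standard Gaussian, then for every $z\in\R^p$
\begin{equation}\label{parseval}
\E e^{-|\Gamma(V-z)|^2/2}=\E e^{\ii\langle\Gamma\sg,V-z\rangle}
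\le C/\det\Gamma+Ce^{-cn^{1/10}}.
\end{equation}

Let $b_0=336K$, and split $\{1,\dots,k\}$ into $2b_0$ blocks whose sizes differ
by at most one. A \emph{half} is the union of the first $b_0$ or of the last
$b_0$ blocks. A $k\times p$ matrix $W$ with orthonormal columns is \emph{flat}
if $[W\theta]_I\ge|\theta|/(4\sqrt{b_0})$ for all blocks $I$ and all
$|\theta|\le n^{2/5}$.

\begin{lemma}[Absence of arithmetic structure]\label{arith}
Let $J$ be a half, $p\le4$, and let $z\in\R^k$ be deterministic with
$|z|\le1$. The following holds with probability at least $1-e^{-cn}$. If $W$ is
flat and $M_kW=W\Lambda+z\eta^T$ with $\|\Lambda\|\le1$ and $|\eta|\le n$, then
$$
\exp(-[W\theta]_J^2/2)\le e^{-c|\theta|^2}+e^{-n^{1/10}/2}
\qquad\text{for all }|\theta|\le n^{7K}.
$$
\end{lemma}

\begin{proof}
For a block $I$ let $L_I(W)$ be the least value of $|\theta|\ge n^{2/5}$ with
$[W\theta]_I\le n^{1/20}$. If a flat $W$ violates the conclusion, then
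$L_I(W)\le n^{7K}$ for all blocks $I\subset J$. Fix a block $I_0\subset J$ and
$L=2^in^{2/5}\le n^{7K}$, $i\ge0$. Let $\mathcal W$ be the set of flat $W$ for
which $\max_{I\subset J}L_I(W)$ is attained at $I_0$ and lies in $[L,2L)$. Put
$\delta=n^{1/20}/L$.

We construct a net for $\mathcal W$. For $W\in\mathcal W$ and $I\subset J$,
rounding gives $\theta_I\in\mathbb Z^p$ with
$n^{2/5}/2\le|\theta_I|\le3L$ and $[W\theta_I]_I\le2n^{1/20}$. Fix the
$\theta_I$; there are $n^C$ choices. Divide $\R^I$ into cubes of side $c_0$. At
most $(C+C|\theta_I|/\sqrt n)^{|I|}$ of them meet the ball of radius
$|\theta_I|$. In each cube, the set of $v$ with $[v]_I\le2n^{1/20}$ has
diameter at most $8n^{1/20}$. So the possible restrictions of
$W\theta_I/|\theta_I|$ to $I$ are covered by
$$
\Bigl(C\Bigl(1+\frac{|\theta_I|}{\sqrt n}\Bigr)
\frac{n^{1/20}}{|\theta_I|\delta}\Bigr)^{|I|}
\le\bigl(Cn^{-7/20}/\delta\bigr)^{|I|}
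$$
balls of radius $\delta$. For the $p-1$ directions orthogonal to $\theta_I$,
and for the rows outside $J$, use the volume bound $C/\delta$ per coordinate.
Since $7|J|/20\ge n/6$, we obtain a $C\delta$-net inside $\mathcal W$ of
cardinality at most $C^n\delta^{-pk}n^{-n/6}$. Take also a $\delta$-net of
$n^C$ pairs $(\Lambda,\eta)$.

We have $\|M_k\|\le C\sqrt n$ with probability $1-e^{-cn}$. On this event a
solution $W\in\mathcal W$ yields net points with
\begin{equation}\label{approx}
\|M_kW'-W'\Lambda'-z\eta'^T\|_{HS}\le C\delta\sqrt n .
\end{equation}
Fix such points. Condition on all entries except those with one index in $I_0$
and the other outside. The rows of $M_kW'$ with index outside $I_0$ are then
independent. As $W'$ is flat and $L_{I_0}(W')\ge L$, \eqref{parseval} applies
to each of them with $\Gamma=\delta^{-1}\mathrm{Id}$. By Markov's inequality,
\eqref{approx} has probability at most $C^n\delta^{p(k-|I_0|)}$. The union
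bound gives
$$
C^n\delta^{-p|I_0|}n^{-n/6}\le C^nn^{28Kn/b_0-n/6}=C^nn^{-n/12}.
$$
There are only $O(\ell)$ choices of $I_0$ and $L$.
\end{proof}

With $x$ and $a$ as in Section 2 and an independent standard Gaussian $\sg$,
put
$$
x_i=\langle u_i,x\rangle,\quad Q=\frac{a-x^TM_k^{-1}x}{\sqrt n},\quad
Q^\circ=Q+n^{-4K}\sg,\quad \omega=\sqrt{\nu_1\nu_2}.
$$

\begin{lemma}[One new row]\label{onerow}
W.o.p.\ the matrix $M_k$ has the following two properties.

(1) If $p\le4$ and $i_1<\dots<i_p\le2m$, then given $\F_k$ the vector
$(x_{i_1},\dots,x_{i_p})$ falls into any ball of radius $\eps\ge n^{-5K}$ with
probability at most $C\eps^p$.

(2) If $\nu_1\ge n^{-K}$, then for all $\tau\in\R$
\begin{equation}\label{charf}
|\E(e^{\ii\tau Q^\circ}\,|\,\F_k)|
\le C\min(1,\omega/|\tau|)\,\min(1,\ell^3/|\tau|)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Work on $\cL_k(t_0)$, and let $\mathcal U$ be the span of the $u_i$ with
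$i\le n^{1/10}$. By \eqref{nu} and \eqref{entries} with $h=Cn^{1/10}$, every
unit vector $u\in\mathcal U$ satisfies
$\|u\|_\infty^2\le2h\max_i\Re R_k(h)_{ii}\le Cn^{-9/10}$. By (B), w.o.p.\ every
such $u$ has squared norm $1/(2b_0)+o(1)$ on each block. So every orthonormal
frame in $\mathcal U$ is flat. By the triangle inequality, so is every unit
vector within distance $n^{-1/30}$ of $\mathcal U$. Now (1) follows from Lemma
\ref{arith} with $z=0$ and from \eqref{parseval}.

For (2), let $J,J'$ be the two halves and let $x'$ be an independent copy of
$x$. Let $z$ equal $x-x'$ on $J$ and zero on $J'$. Put
$z_i=\langle u_i,z\rangle$ and $v=(\sqrt nM_k)^{-1}z$. The Cauchy--Schwarz
inequality in the coordinates in $J'$ gives
$$
|\E(e^{\ii\tau Q}\,|\,\F_k)|^2\le\E_z\exp(-[2\tau v]_{J'}^2/2).
$$
W.o.p.\ $\max|z_i|\le\ell$, and $\sum_{i\le\ell^3}z_i^2\ge\ell^3/2$ by (B) and
(D). Then \eqref{nu} shows that $c\ell^{-3/2}\le|v|\le n^{K+1}$, and that the
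component of $v$ orthogonal to $\mathcal U$ has norm at most $C\ell n^{-1/20}$.
So $v/|v|$ is flat. As $z$ is independent of $M_k$, Lemma \ref{arith} applies
to $W=v/|v|$, with $\Lambda=0$ and the vector $z/|z|$. Hence w.o.p., for all
$|\tau|\le n^{5K}$,
$$
|\E(e^{\ii\tau Q}\,|\,\F_k)|^2
\le\E_z\bigl(e^{-c\tau^2|v|^2};|v|\ge c\ell^{-3/2}\bigr)+n^{-21K}.
$$
The expectation on the right is at most $e^{-c\ell^3}$ if $|\tau|\ge\ell^3$. It
is also at most $C\nu_1\nu_2/\tau^2+Ce^{-cn^{1/10}}$, by
$|v|^2\ge z_1^2/\nu_1^2+z_2^2/\nu_2^2$, Lemma \ref{arith} for $(u_1,u_2)$, and
\eqref{parseval}. This proves \eqref{charf} for $|\tau|\le n^{5K}$, where its
right side exceeds $n^{-9K}$. For larger $|\tau|$ the Gaussian summand of
$Q^\circ$ suffices.
\end{proof}

From now on $Y=Y_{n,n-m}$. Define
$$
\Pi_{k,d}=e^{n/2-Y}n^{-k}\prod_{i>d}\nu_i(M_k),\qquad
Z=\Pi_{n,0}=|D_n|e^{-Y}.
$$
Let $H_k$ be the event that $\cL_{n-m}(t_0)$ holds and that, for
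$n-m\le i\le k$, we have $\nu_1(M_i)\ge n^{-K}$ and (if $i<n$) the conclusions
of Lemma \ref{onerow} for $M_i$. By (C), $\P(H_n^c)\le n^{-K/10}$.

The \emph{Gaussian model} is the hybrid in which all entries outside $M_{n-m}$
are GOE entries. In this model we put $H_k=H_{n-m}$ and $Q^\circ=Q$. Then
\eqref{charf} holds on $H_k$ whatever $\nu_1$ is. Indeed, its left side is at
most $\prod_{i\le3}(1+4\tau^2/\nu_i^2)^{-1/4}$, and by interlacing
$\nu_3(M_k)\le\nu_{m+3}(M_{n-m})\le\ell^3$.

\begin{lemma}[Negative moments]\label{negmom}
Let $k\in\{n-1,n\}$. Fix $d=0$ and $0<s<1$, or $d=3$ and $0<s<3/2$. For $M_n$
and for the Gaussian model, and for $\ell^{1/10}\le t\le\ell^{7/10}$,
\begin{equation}\label{neg1}
\E'\bigl(\Pi_{k,d}^{-s};H_k\cap\cL(t)\bigr)\le e^{Cr\log\ell}.
\end{equation}
Moreover, w.o.p.\ $\E'(\Pi_{k,d}^{-s};H_k)\le\exp(\ell^{9/10})$.
\end{lemma}

\begin{proof}
We first show that for $n-m\le k<n$ and $2\le d\le m+3$,
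\begin{align}
\E(\Pi_{k+1,0}^{-s};H_{k+1}\,|\,\F_k)&\le C(\Pi_{k,0}\Pi_{k,2})^{-s/2}\1_{H_k}
&&(0<s<1),\label{stepa}\\
\E(\Pi_{k+1,d}^{-s};H_{k+1}\,|\,\F_k)&\le C\ell\,\Pi_{k,d+1}^{-s}\1_{H_k}
&&(0<s<\min(d,3)/2).\label{stepb}
\end{align}
We have $\Pi_{k+1,0}=\Pi_{k,0}|Q|$ and $\omega^2=\Pi_{k,0}/\Pi_{k,2}$. The
Fourier transform of $|q|^{-s}$ is a multiple of $|\tau|^{s-1}$, so
\eqref{charf} gives $\E(|Q^\circ|^{-s}\,|\,\F_k)\le C\omega^s$. This is
\eqref{stepa} in the Gaussian model. For $M_n$ we have
$|Q|\ge\nu_1(M_{k+1})/n\ge n^{-K-1}$ on $H_{k+1}$. Hence $|Q^\circ|\le2|Q|$
when $|\sg|\le1$, and \eqref{stepa} follows again.

For \eqref{stepb}, write $M_{k+1}$ in the basis $u_1,\dots,u_k,e_{k+1}$. The
product of all but its $d$ smallest singular values dominates every minor of
order $k+1-d$. Deleting all of $u_1,\dots,u_{d+1}$ except $u_i$ gives
$$
X:=\frac{\Pi_{k+1,d}}{\Pi_{k,d+1}}\ge\max_{i\le d+1}|x_i^2-\mu_iT|,\qquad
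T=\frac a{\sqrt n}-\sum_{l>d+1}\frac{x_l^2}{\mu_l}.
$$
We eliminate $T$. With $p=\min(d,3)$, the event $X\le\eps$ implies
$$
|x_i^2-(\mu_i/\mu_{d+1})x_{d+1}^2|\le2\eps\qquad(i\le p).
$$
In the Gaussian model this has probability at most $C\eps^{p/2}$ by
independence, which proves \eqref{stepb}. For $M_n$, discard the event
$|x_{d+1}|>\ell$, of probability at most $2e^{-c\ell^2}$. For $\eps\le1$ the
vector $(x_1,\dots,x_p,x_{d+1})$ then lies within $C\sqrt\eps$ of one of $2^p$
segments of length $C\ell$. By Lemma \ref{onerow}(1), the probability is at
most $C\ell\eps^{p/2}$ for $\eps\ge n^{-2K-1}$. This range suffices: by
interlacing $\nu_i(M_{k+1})\le\nu_{i+1}(M_k)$, so
$X\ge|Q|\nu_1(M_k)\ge n^{-2K-1}$ on $H_{k+1}$.

Next let $r\le j\le m$ and $j/2\le d\le j+3$. On $\cL_{n-j}(t)$, \eqref{nu}
gives $\prod_{i>d}(1+j^2/\nu_i^2)\le e^{Cj}$, and $\nu_i\le Cj$ for $i\le d$.
Therefore
\begin{equation}\label{start}
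\Pi_{n-j,d}\ge\exp(Y_{n,n-j}-Y-Cj\log\ell).
\end{equation}
Let $d\in\{2,3\}$, $s<d/2$ and $n-r/2\le k\le n$. Iterate \eqref{stepb} back to
time $n-r$, and apply \eqref{start} and Lemma \ref{expmom}(3). This proves
\eqref{neg1} for these $d$, $s$ and $k$.

Iterating back to time $n-m$ instead gives
$\E'(\Pi_{k,d}^{-s};H_k)\le e^{Cm\log\ell}$. For $t=\ell^{7/10}$, Lemma
\ref{locallaw} and Markov's inequality show that w.o.p.\
$\P'(\cL(t)^c)\le\exp(-\ell^{13/10})$. Now use H\"older's inequality with a
slightly larger $s$. Since $m\log\ell=o(\ell^{13/10})$, w.o.p.\ the event
$\cL(t)$ can be omitted from \eqref{neg1} for this $t$ and $d\in\{2,3\}$.

Finally let $d=0$. Let $A_k$ and $B_k$ be the left sides of \eqref{neg1} for
$d=0$ and $d=2$, both with or both without $\cL(t)$. By \eqref{start} and
$\nu_1\ge n^{-K}$, we have $\Pi_{n-m,d'}\ge e^{-Cm\ell}$ on $H_{n-m}$ for all
$d'\le m+3$. So \eqref{stepa} and \eqref{stepb} give the rough bound
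$A_k\le e^{\ell^3}$ for all $k$. For $k\ge n-r/2$, \eqref{stepa} and the
Cauchy--Schwarz inequality give $A_{k+1}\le C\sqrt{A_kB_k}$. As
$\ell^32^{-r/2}\to0$, the bound for $B_k$ carries over to $A_{n-1}$ and $A_n$.
\end{proof}

We also need an upper bound. Let $Z(h)=\exp(F_n(h)+n/2-Y)$, so that $Z(0)=Z$.
Since $Z(h)^2$ is a polynomial in $h^2$ with non-negative coefficients,
\begin{equation}\label{Zh}
Z\le Z(h)\le Z+hZ(1)\qquad(0\le h\le1).
\end{equation}
By Schur's formula, \eqref{rigid} and (D), w.o.p.\
$F_{k+1}(r)-F_k(r)\le2\log\phi$ for $n-r\le k<n$. Hence w.o.p.
\begin{equation}\label{upper}
Z\le Z(1)\le Z(r)\le\exp(Y_{n,n-r}-Y+Cr\log\phi).
\end{equation}
Take $t=\ell^{7/10}$ and apply Lemma \ref{expmom}(3) with large $s$. We find
that in both models, for each fixed $\eps>0$,
\begin{equation}\label{upper2}
Z(1)\le n^\eps\quad\text{w.o.p.}
\end{equation}

\section{Gaussian rows and tail probabilities}

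On $H_{n-1}$ let $f$ be the continuous density, given $\F_{n-1}$, of the
variable $Q^\circ$ belonging to the last row. Put
$$
\varrho=\E'\bigl(f(0)/\Pi_{n-1,0};H_{n-1}\bigr),
$$
and let $\tilde\varrho$ be the same quantity in the Gaussian model. The latter
reduces to a one-dimensional integral with a positive integrand.

\begin{lemma}[Density at zero for Gaussian rows]\label{gauss}
Uniformly on $H_{n-m}$ we have $\tilde\varrho=(1+o(1))\sqrt{m/2\pi}$.
\end{lemma}

\begin{proof}
Let $k=n-m$ and $A=\sqrt nM_k$. The Schur complement of $M_k$, divided by
$\sqrt n$, is $T=B/\sqrt n-X^TA^{-1}X$. Here $B$ is an $m\times m$ GOE matrix
and $X$ is a $k\times m$ standard Gaussian matrix. The law of $T$ is
orthogonally invariant. Given $X$ it is Gaussian, so all densities below are
defined pointwise as mixtures of Gaussian densities.

Write $\mathsf p(T',\tau,T_{mm})$ for the density of $T$, where $T'$ is the
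leading block of order $m-1$ and $\tau$ is the rest of the last column. Then
$\Pi_{n-1,0}=\Pi_{k,0}|\det T'|$ and $Q=T_{mm}-\tau^TT'^{-1}\tau$. Substituting
$\tau=-T'v$, we get
$$
\tilde\varrho\,\Pi_{k,0}
=\int\frac{\mathsf p(T',\tau,\tau^TT'^{-1}\tau)}{|\det T'|}\,dT'd\tau
=\int_{\R^{m-1}}\!\int\mathsf p(T',-T'v,v^TT'v)\,dT'\,dv .
$$
The inner integral is the density at $0$ of the vector $T\binom v1$. By
invariance it equals $(1+|v|^2)^{-m/2}$ times the density of $Te_1$ at $0$.
Thus
\begin{equation}\label{kernel}
\tilde\varrho\,\Pi_{k,0}=\frac{\pi^{m/2}}{\Gamma(m/2)}\times
(\text{density of $Te_1$ at }0).
\end{equation}
Given $w=A^{-1}Xe_1$, the last density is
$\chi(w^TAw)\,(2\pi(1/n+|w|^2))^{-(m-1)/2}$, where $\chi$ is the $N(0,2/n)$
density. Insert
$$
q^{-(m-1)/2}=\frac{2^{(3-m)/2}}{\Gamma((m-1)/2)}
\int_0^\infty h^{m-2}e^{-qh^2/2}\,dh .
$$
The Gaussian integral over $w$ is
$\E'\chi(w^TAw)e^{-h^2|w|^2/2}=|\det A|\det(A^2+h^2)^{-1/2}p_h$. Here $p_h$ is
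the density at $0$ of
$$
\sqrt{2/n}\,\sg_0+\sum_i\alpha_i\sg_i^2,\qquad
\alpha_i=\frac{\mu_i}{\mu_i^2+h^2},
$$
with independent standard Gaussians $\sg_i$. Legendre's duplication formula and
the definition of $\Pi_{k,0}$ now give
\begin{equation}\label{exact}
\tilde\varrho=\int_0^\infty\frac{h^{m-2}e^{-h}}{(m-2)!}\,
e^{(m^2-h^2)/2n}\,e^{\Phi(h)}\,p_h\,dh,\qquad
\Phi(h)=\int_m^h(1-\Re g_k).
\end{equation}

Let $h_1=\ell^{23/20}$. On $\cL_k(t_0)$ we have $|g_k(h)-1|\le Ch^{-13/25}$ for
$h_1\le h\le\sqrt n$, so $|\Phi(h)|\le C|h^{12/25}-m^{12/25}|$ there. Always
$p_h\le\sqrt n$. Hence $[h_1,m/2]\cup[2m,\sqrt n]$ contributes at most
$\sqrt ne^{-cm}=o(1)$. On $(0,h_1]$ we have $h\Re g_k(h)\le2h_1<m-2$, so
$h^{m-2}e^{\Phi(h)-h}$ increases, and this interval is negligible too. For
$h\ge\sqrt n$ the decreasing function $e^{\Phi(h)-h}$ is at most
$e^{-\sqrt n/2}$, while the other factors have integral at most $n^{m}$.

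For $m/2\le h\le2m$ we have $|\alpha_i|\le1/(2h)$ and
$\sum\alpha_i=-\Im g_k=o(h^{-1/2})$. By \eqref{deriv},
$$
2\sum\alpha_i^2=\tr R_kR_k^*-\Re\tr R_k^2=(1+o(1))/h .
$$
So $\sqrt h\sum\alpha_i\sg_i^2$ is asymptotically standard normal. By concavity
of the logarithm, its characteristic function is bounded by
$(1+\tau^2/h)^{-h/3}\le(1+\tau^2/3)^{-1}$. Fourier inversion gives
$p_h=(1+o(1))\sqrt{h/2\pi}$. Finally, $|\Phi(h)|\le C|h-m|m^{-13/25}$ on this
interval, and the Gamma density in \eqref{exact} is at most
$Cm^{-1/2}e^{-c(h-m)^2/m}$. The lemma follows.
\end{proof}

\begin{lemma}[Conditional small ball probabilities]\label{cond}
Fix $K'>0$. Outside an event in $\F_{n-m}$ of probability at most $n^{-K'}$,
uniformly in $y>0$,
\begin{equation}\label{condsb}
\P'(Z\le y)=(1+o(1))\sqrt{2m/\pi}\;y
+O\bigl(n^{o(1)}y^{21/20}+n^{-K'}\bigr).
\end{equation}
Moreover, for every $B\in\F_{n-1}$ and $y>0$,
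\begin{equation}\label{joint}
\P(\{|D_n|\le y\}\cap B)\le y\,n^{21/40+o(1)}\,\P(B)^{1/21}+n^{-K'}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $K$ large compared with $K'$, and abbreviate $\Pi_d=\Pi_{n-1,d}$. For
the matrix $M_{n-1}$ we have $\omega\le(\Pi_0/\Pi_3)^{1/3}$. On $H_{n-1}$,
\eqref{charf} gives $|f(q)-f(0)|\le C\ell\omega|q|^{1/20}$ in both models. For
$M_n$ we have $n^{-K}\le\omega\le\ell^3$, so \eqref{charf} also gives
$f\le C\ell\omega$. Replacing $Q^\circ$ by $Q$ therefore changes the
probability of an interval by $O(n^{-2K})$. As $Z=\Pi_0|Q|$,
$$
\P'(Z\le y)=2\varrho y+O\Bigl(\ell y^{21/20}\,
\E'\bigl(\Pi_0^{-43/60}\Pi_3^{-1/3};H_{n-1}\bigr)
+n^{-2K}+\P'(H_{n-1}^c)\Bigr).
$$
Since $\frac{43}{60}+\frac23\cdot\frac13<1$, Lemma \ref{negmom} and H\"older's
inequality bound the expectation by $n^{o(1)}$ w.o.p. So outside an event of
probability $Cn^{-K/20}$,
\begin{equation}\label{linear}
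\P'(Z\le y)=2\varrho y+O\bigl(n^{o(1)}y^{21/20}+n^{-K/20}\bigr).
\end{equation}
The same holds in the Gaussian model, with $\tilde\varrho$ in place of
$\varrho$.

We compare the two slopes at $y_0=n^{-1/100}$. Let $h_0=n^{-1/50}$. By
\eqref{Zh} and \eqref{upper2}, $Z(h_0)=Z+o(y_0)$ w.o.p.\ in both models. Fix a
bounded function $G$ with three bounded derivatives. In
$\E'G(\log(Z(h_0)/y_0))$, replace the entries outside $M_{n-m}$ by GOE entries,
one at a time. By \eqref{entries} for hybrids, w.o.p.\ the derivative of order
$l\le3$ of $F_n(h_0)$ in a single entry is $O((\phi/(h_0\sqrt n))^l)$. By a
resolvent expansion this persists while that entry varies in $[-\ell,\ell]$.
Two moments agree for each of the at most $nm$ off-diagonal entries, and one
for each of the $m$ diagonal entries. By Taylor's formula, the total change is
w.o.p.\ at most
$$
Cnm\Bigl(\frac\phi{h_0\sqrt n}\Bigr)^3+Cm\Bigl(\frac\phi{h_0\sqrt n}\Bigr)^2
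+\frac1n\le n^{-2/5}=o(y_0).
$$
Let $G$ approximate $\1_{(-\infty,0]}$ from above and from below, and use
\eqref{linear}. This gives $\varrho=(1+o(1))\tilde\varrho+o(1)$, and
\eqref{condsb} follows from Lemma \ref{gauss}.

For \eqref{joint}, note that on $H_{n-1}$
$$
\P(|D_n|\le y\,|\,\F_{n-1})
\le C\ell y\,e^{-Y}\Pi_0^{-2/3}\Pi_3^{-1/3}+Cn^{-2K}.
$$
Discard the exceptional events, so that $Y=Y_n$ and Lemma \ref{negmom} applies.
Then use H\"older's inequality with exponents $21/20$ and $21$. As
$\frac7{10}+\frac23\cdot\frac7{20}<1$, we have
$\E'(\Pi_0^{-7/10}\Pi_3^{-7/20};H_{n-1})\le n^{o(1)}$. By Lemma
\ref{expmom}(1), $\|e^{-Y_n}\|_{21/20}\le Cn^{21/40}$.
\end{proof}

Recall that real random variables $X_n$ satisfy a large deviations principle
(LDP) with speed $s_n\to\infty$ and rate function $I$ if
$\limsup s_n^{-1}\log\P(X_n\in A)\le-\inf_AI$ for closed $A$, and
$\liminf s_n^{-1}\log\P(X_n\in A)\ge-\inf_AI$ for open $A$; see \cite{DZ}. By
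(C), the event $D_n=0$ is negligible at the speeds below, and $\log|D_n|$ may
be given any value on it.

\begin{theorem}[Tails of the determinant]\label{tails}
Let $M_n$ be a real symmetric sub-Gaussian Wigner matrix as in Section 1.

(1) Small ball probabilities: \quad For fixed $K,\delta>0$, uniformly in
$n^{-K}\le y\le n^{-1-\delta}$,
$$
\P(|D_n|\le y)=(1+o(1))\;y\,\sqrt{\frac n{2\pi}}\;
\exp\Bigl(\frac{\E\xi^4-1-\sigma^2}2\Bigr).
$$

(2) Large deviations: \quad The sequence $\log|D_n|/\log n$ satisfies the LDP
with speed $\log n$ and the rate function \eqref{rate}.

(3) Moderate deviations: \quad If $1\ll a_n\ll\sqrt{\log n}$, then
$\log|D_n|/(a_n\sqrt{\log n})$ satisfies the LDP with speed $a_n^2$ and rate
function $x^2/2$.
\end{theorem}

\begin{proof}
(1) We may assume $\delta\le1/20$. Then \eqref{condsb} remains true with
$y^{1+\delta}$ in place of $y^{21/20}$; for $y\ge1$ this is trivial. Apply it
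at $ye^{-Y_n}$, with $K'$ large, and take expectations. The exceptional events
are negligible by Lemma \ref{expmom}(1) and the Cauchy--Schwarz inequality. The
main term is $y\sqrt{2m/\pi}\,\E e^{-Y_n}$, which has the stated asymptotics by
Lemma \ref{expmom}(1). The error is at most
$$
n^{o(1)}y^{1+\delta}n^{(1+\delta)^2/2}+Cn^{-K'}
\le y\sqrt n\;n^{-\delta^2/2+o(1)}.
$$

(2) By Lemma \ref{expmom}(1) and the G\"artner--Ellis theorem, $Y_n/\ell$
satisfies the LDP with speed $\ell$ and rate $x^2/2$. Put $U=-\ell^{-1}\log Z$.
Let $0<u<u'\le\infty$ and $\eps>0$. By \eqref{condsb} and \eqref{upper2},
outside events of probability smaller than any given power of $n$, we have
$\P'(u\le U\le u')=n^{-u+o(1)}$ and $\P'(|U|\le\eps)\to1$. Also $U\ge-\eps$
w.o.p. So the pair $(Y_n/\ell,U)$ is exponentially tight. It satisfies the LDP
with rate $x^2/2+u$ for $u\ge0$ and $+\infty$ for $u<0$. The contraction
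principle gives the rate $\inf_{u\ge0}((x+u)^2/2+u)=I(x)$.

(3) Lemma \ref{expmom}(1), with $s$ a multiple of $a_n/\sqrt\ell$, gives the
assertion for $Y_n$ in place of $\log|D_n|$. Take $t=a_n\ell^{1/10}$, so that
$r\log\phi=o(a_n\sqrt\ell)$. Use \eqref{neg1} with $s=1/2$, together with
\eqref{upper}, Lemma \ref{expmom}(3) and Lemma \ref{locallaw}. For fixed
$\eps>0$ they give
$$
\P(|\log Z|\ge\eps a_n\sqrt\ell)
\le e^{-\eps a_n\sqrt\ell/3}+m\exp(-a_n^2\ell^{3/20})+C/n .
$$
This is superexponentially small at speed $a_n^2$, so
\cite[Theorem 4.2.13]{DZ} applies.
\end{proof}

\begin{remark}
For a GOE matrix, the identity \eqref{kernel} applied to the whole matrix shows
that the density of $\det M_n$ at $0$ is $2^{-(n+1)/2}/\Gamma(n/2)$. By
Stirling's formula this agrees with part (1), where $\E\xi^4=3$ and
$\sigma^2=2$. For symmetric random sign matrices, part (1) reads
$\P(|D_n|\le y)\sim y\sqrt{n/(2\pi e)}$.
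\end{remark}

\section{The sequence of minors}

In this section $N$ runs through the powers of two. On $[N,2N)$ the number
$m=m_n$ is constant, and we put $T=\log(N/m)$.

\begin{lemma}[Thick points]\label{chaos}
Fix $|s|<\sqrt2$ and $\eps>0$, and let $W_n=e^{sY_n}/\E e^{sY_n}$. There is
$c>0$ such that for all large $N$
$$
\P\Bigl(\frac1N\sum_{N\le n<2N}W_n\1_{\{|Y_n-sT|\le\eps T\}}\ge\frac14\Bigr)\ge c.
$$
\end{lemma}

\begin{proof}
We use only Lemma \ref{expmom}(2), which is invariant under a change of sign.
So we may assume $s\ge0$, and we may decrease $\eps$ so that $s^2/2+s\eps<1$.
For integers $1\le q\le T$ let $Y_n(q)=Y^*_{n,n-\lceil Ne^{-q}\rceil}$, and let
$Y_n(T)=Y_n$. Up to bounded factors, these variables have the joint exponential
moments of a centred Gaussian family with covariance
$\min(q,q',\log(N/|n-n'|))$.

Let $G_n$ be the event that $|Y_n-sT|\le\eps T$ and that
$Y_n(q)\le(s+\eps)q$ for all integers $q_0\le q\le T$. We have
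$$
\E(W_n;Y_n(q)>(s+\eps)q)\le\E W_ne^{\eps(Y_n(q)-(s+\eps)q)}\le Ce^{-\eps^2q/2},
$$
and likewise $\E(W_n;|Y_n-sT|>\eps T)\le Ce^{-\eps^2T/2}$. So
$\E(W_n;G_n)\ge1/2$ for a large fixed $q_0$.

For a pair $n,n'$ let $q=\lfloor\min(T,\log(N/|n-n'|))\rfloor$. If $q<q_0$,
then $\E W_nW_{n'}\le C$. Otherwise
$$
\E(W_nW_{n'};G_n)\le\E W_nW_{n'}e^{-s(Y_n(q)-(s+\eps)q)}
\le Ce^{(s^2/2+s\eps)q}.
$$
At most $CN^2e^{-q}$ pairs have a given value of $q$. Thus
$N^{-1}\sum W_n\1_{G_n}$ has bounded second moment, and the Paley--Zygmund
inequality applies.
\end{proof}

\begin{theorem}[Almost sure behaviour]\label{as}
Let $(M_n)$ be the corners of one infinite real symmetric sub-Gaussian Wigner
array as in Section 1.

(1) Law of the logarithm: \quad Almost surely, the set of limit points of
$\log|D_n|/\log n$ is $[-3/2,\sqrt2]$.

(2) Integral test: \quad Let $\psi_n>0$ be non-increasing. The probability that
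$|D_n|\le\psi_n/\sqrt n$ for infinitely many $n$ is $0$ if $\sum\psi_n<\infty$,
and is $1$ if $\sum\psi_n=\infty$.
\end{theorem}

By Stirling's formula, part (2) is equivalent to \eqref{test}.

\begin{proof}
We begin with two observations. First, suppose each event $A_n$ is determined
by $D_n$. Then $\{A_n\text{ i.o.}\}$ is invariant under finite permutations of
the indices of the array, and so has probability $0$ or $1$. Indeed, as in the
Hewitt--Savage law, one approximates it by an event in $\F_k$ and exchanges
$\{1,\dots,k\}$ with $\{k+1,\dots,2k\}$.

Second, if $\P(B_N)\ge c$, $a_N\ge0$ and $\sum a_N=\infty$, then
\begin{equation}\label{diverge}
\P\Bigl(\sum a_N\1_{B_N}=\infty\Bigr)\ge c .
\end{equation}
Otherwise the sum would be bounded on an event of probability greater than
$1-c$, while its expectation on that event is infinite.

By the Borel--Cantelli lemma, almost surely \eqref{condsb} with $K'=2$ and the
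equality $Y=Y_n$ hold for all large $n$. Given events $A_n\in\F_n$ and a large
$n_0$, let $\tau$ be the first $n\ge n_0$ for which $A_n$ occurs.

(1) We have $I>1$ outside $[-3/2,\sqrt2]$. By Theorem \ref{tails}(2) and the
Borel--Cantelli lemma, there are no limit points outside this interval. Every
interior point can be written as $x=s-u$ with $|s|<\sqrt2$ and
$0<u<1-s^2/2$. Let $0<2\eps<1-s^2/2-u$ and
$A_n=\{|\ell^{-1}\log|D_n|-x|\le2\eps\}$.

If $|Y_n-sT|\le\eps T$, then \eqref{condsb} gives
$\P'(A_n)\ge\P'(n^{-u}/2<Z\le n^{-u})\ge n^{-u}$, and moreover
$W_n\le CN^{s^2/2+2\eps}$. On the event in Lemma \ref{chaos} there are
therefore at least $cN^{1-s^2/2-2\eps}$ such $n$ in $[N,2N)$. By
\eqref{diverge}, the series $\sum_nm_n^{-1}\P(A_n\,|\,\F_{n-m_n})$ diverges
with positive probability.

On the other hand, for $n\ge n_0$ the event $A_n\cap\{\tau>n-m_n\}$ forces
$n-m_n<\tau\le n$. Hence
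$$
\E\sum_{n\ge n_0}m_n^{-1}\1_{\{\tau>n-m_n\}}\P(A_n\,|\,\F_{n-m_n})
\le\E\sum_{n\ge n_0}m_n^{-1}\1_{\{n-m_n<\tau\le n\}}\le C .
$$
So the series converges almost surely on $\{\tau=\infty\}$, for each $n_0$.
Thus $A_n$ occurs infinitely often with positive probability, hence almost
surely. Let $x$ range over a countable dense set and let $\eps\to0$. As the set
of limit points is closed, (1) follows.

(2) Let $A_n=\{|D_n|\le\psi_n/\sqrt n\}$. If $\sum\psi_n<\infty$, then
$n\psi_n\to0$ by monotonicity. Theorem \ref{tails}(1) gives
$\P(A_n)\le C(\psi_n+n^{-2})$, and the Borel--Cantelli lemma applies.

Suppose $\sum\psi_n=\infty$. By Cauchy's condensation test we may replace
$\psi_n$ by $\min(\psi_n,1/n)$, and then $\sum_NN\psi_{2N}=\infty$. Take $s=-1$
and $\eps=1/10$ in Lemma \ref{chaos}. If $|Y_n+T|\le T/10$, then
$\psi_nn^{-1/2}e^{-Y_n}\le n^{-2/5}$. So \eqref{condsb} and Lemma
\ref{expmom}(1) give
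$$
\P(A_n\,|\,\F_{n-m_n})\ge c\,\psi_nW_n\1_{\{|Y_n+T|\le T/10\}}-Cn^{-2}.
$$
By Lemma \ref{chaos} and \eqref{diverge}, the series
$\sum_n\P(A_n\,|\,\F_{n-m_n})$ diverges with positive probability.

This time we cannot afford the factor $m_n^{-1}$, so we show that the events do
not cluster. Let $B_n=\bigcup_{n-m_n<k<n}A_k\in\F_{n-1}$. By Theorem
\ref{tails}(1), $\P(B_n)\le Cm_n/n$. Then \eqref{joint} gives
$$
\P(A_n\cap B_n)\le n^{-1+\frac1{40}-\frac1{21}+o(1)}+n^{-2},
$$
which is summable. For $n\ge n_0$ we have
$A_n\cap\{\tau>n-m_n\}\subset\{\tau=n\}\cup(A_n\cap B_n)$, and therefore
$$
\E\sum_{n\ge n_0}\1_{\{\tau>n-m_n\}}\P(A_n\,|\,\F_{n-m_n})
\le1+\sum_n\P(A_n\cap B_n)<\infty .
$$
As in (1), $A_n$ occurs infinitely often with positive probability, hence
almost surely.
\end{proof}

\begin{remark}
The choices $\psi_n=n^{-1}(\log n)^{-1}$ and
$\psi_n=n^{-1}(\log n)^{-1-\eps}$ show that almost surely
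$$
\liminf_{n\to\infty}\frac{\log|D_n|+\frac32\log n}{\log\log n}=-1 .
$$
\end{remark}

\begin{remark}[Limits of the method]
The lower envelope is governed by the exponent $s=-1$, which lies inside the
range of Lemma \ref{chaos}. This is why the first moment gives the exact test.
The upper envelope corresponds to the critical exponent $s=\sqrt2$, and we have
found only its leading order. Nor do we treat radii $y$ smaller than every
power of $n$, or complex Hermitian matrices, for which the identity
\eqref{kernel} would need a substitute.
\end{remark}

\end{document}
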